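# Deep ReLU Networks Are as Easy to Rewrite as Their Switching Circuits

Claude

*Autonomous unpublished manuscript*

***Abstract*** Zhang and Bölcskei showed that ReLU networks with the same input–output map are connected by derivations in Łukasiewicz logic, in analogy with Shannon's calculus for switching circuits. We determine, up to a polynomial, how long these derivations are. For every pair of networks, the shortest derivation is polynomially related to the shortest Boolean derivation of the equivalence of their fixed-point implementations, at polynomial word length. Each kind of derivation can be computed from the other in polynomial time. The result holds for the many-valued (MV) axioms acting on substitution graphs, and for a calculus acting directly on networks over $\mathbb R^n$ with integer weights written in binary. In the language of proof complexity, extended Frege for Łukasiewicz logic is equivalent to classical extended Frege. It follows that the certificates of every verifier with a feasible soundness proof can be turned into derivations, and that division and substitution give at most polynomial savings. All equivalent networks have short derivations if and only if extended Frege is polynomially bounded. The main step is the construction of a network of polynomial size whose locally consistent sign patterns all yield actual inputs, even when they describe infinitesimal quantities.

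## 1 Introduction

### 1.1 Background and problem formulation

Many different neural networks realize the same function. For $\tanh$ networks, affine symmetries explain all such coincidences [2]. For the ReLU $\rho(x)=\max\{0,x\}$ they do not. Zhang and Bölcskei [1] showed that the axioms of MV logic do. They encode a network with integer weights as a substitution graph and prove that equivalent graphs are connected by node rewrites, layer collapses, and layer expansions. Their model is Shannon's treatment of switching circuits by Boolean algebra [3].

The proof in [1] collapses both graphs to single formulae, possibly of exponential size, and then invokes Chang's completeness theorem. The paper closes by asking whether the derivation can be made explicit. Since derivations can be enumerated, the issue is their cost. How long must they be, and can an efficient argument that two networks agree always be turned into a short derivation?

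We consider three calculi.

**Definition 1** (Calculi).

- $\mathsf{MV}$ has domain $[0,1]$, constants $0,1$, operations $x\oplus y=\min\{1,x+y\}$, $x\odot y=\rho(x+y-1)$, $\lnot x=1-x$, and the axioms of MV algebras.
- $\mathsf{Bool}$ has domain $\{0,1\}$, the same operations, and the additional axiom $x\oplus x=x$.
- $\mathsf{ReLU}$ has domain $\mathbb R$, constants $0,1$, operations $+,-,\rho$, the axioms of abelian groups, and
$$\rho(0)=0,\quad \rho(1)=1,\quad \rho(x)-\rho(-x)=x,\quad \rho\bigl(x+\rho(y-x)\bigr)=\rho(x)+\rho\bigl(y-\rho(x)\bigr).$$

Each calculus derives every identity that holds on its domain. For $\mathsf{MV}$ this is Chang's theorem [4]. The axioms of $\mathsf{ReLU}$ make $x\vee y=x+\rho(y-x)$ the join of an abelian lattice-ordered group, and every constant-free identity of $\mathbb R$ holds in all such groups [5]. An identity containing $1$ remains valid when $1$ is replaced by $\rho(x_0)$, by homogeneity and continuity, so it is derivable as well.

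**Definition 2** (Programs and derivations). A *program* is a list of nodes, one of which is the output. Each node is an input or is labeled by a formula in earlier nodes. Its *size* is the total number of symbols. Substituting the labels into one another gives the formula *represented* by each node.

A *derivation* is a sequence of programs, each obtained from its predecessor by one of two operations. A *node rewrite* applies one axiom once inside one label. A *restructuring* passes to a program whose output represents the same formula. The *length* of a derivation is the sum of the sizes of its programs.

The substitution graphs of [1] are the layered $\mathsf{MV}$ programs. Appendix B shows that restructurings decompose into collapses and expansions at polynomial cost, so our derivations are polynomially equivalent to those of [1].

The substitution graph extracted from a network can be exponentially large in the bit length of the weights. The calculus $\mathsf{ReLU}$ avoids this. A network with integer weights in binary is a $\mathsf{ReLU}$ program of polynomial size, with multiplication done by doubling and adding. Conversely, every $\mathsf{ReLU}$ program is a ReLU network with integer weights and skip connections. Equivalence on the unit cube is covered by clipping the inputs.

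The benchmark for derivation length is the digital hardware that evaluates the networks.

**Definition 3** (Fixed-point implementation). Let $X_b$ be the grid of points with coordinates in $2^{-b}\mathbb Z$ that lie in $[0,1]^n$, for $\mathsf{MV}$, or in $[-2^b,2^b]^n$, for $\mathsf{ReLU}$. A program is evaluated exactly on $X_b$ by replacing its operations with ripple-carry adders and comparators of sufficient word length. Input words outside the range are clipped. For programs $P,P'$ with the same inputs, $\mathrm{Eq}_b(P,P')$ is the Boolean circuit that evaluates both in this way and tests the results for equality.

Throughout, $b$ is given in unary.

### 1.2 Why agreement on a grid is insufficient

Semantically, the grid loses nothing. If two programs of size $s$ differ, they differ on $X_b$ for some $b$ polynomial in $s$, by the argument behind Mundici's NP-completeness theorem [6]. But this argument is not a derivation, and there are two obstacles to making it one.

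First, all programs are continuous, so no program computes the binary digits of its input. Second, the axioms have models with infinitesimals. Reasoning about approximate digits can bound the difference of two programs by $2^{-b}$, but the calculus has no rule that passes from such bounds to equality. Constructive completeness proofs [7, 8] obtain equality by case distinctions, of which there can be exponentially many. Polynomial-size logical encodings of networks are known [9], but they do not bound the length of derivations.

Nor is there a general principle that transfers short proofs from classical to other logics. The relevant proof system is *extended Frege*, which consists of textbook propositional proofs with abbreviations [10]. No superpolynomial lower bound for it is known in classical logic. Exponential lower bounds are known in intuitionistic, modal, and many substructural logics [11, 12, 13].

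The closest positive result is due to Jeřábek [12]. He proved equivalence with classical extended Frege for tabular modal and superintuitionistic logics and for several logics of finite width. Countermodels in those logics have polynomially many points. In Łukasiewicz logic they can require exponentially many truth values.

### 1.3 Short derivations via Boolean logic

We show that both obstacles can be overcome at polynomial cost. The proof has three steps.

(i) *Lifting.* A *local model* of a program assigns signs to short linear combinations of its nodes, consistently on every set of boundedly many nodes. Local models are described by a Boolean formula. A Boolean proof that no local model separates two nodes lifts to a derivation between these nodes (Proposition 2).

(ii) *Realization.* We add polynomially many nodes to $P$ and $P'$ so that every local model separating the outputs yields a grid point separating them (Proposition 3).

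(iii) *Translation.* The proof of (ii) uses only inductions of polynomial length on polynomial-time properties. Cook's translation therefore turns it into a short Boolean derivation.

Our main result is the following.

**Theorem 1.** *Let $\mathsf K$ be $\mathsf{MV}$ or $\mathsf{ReLU}$. There are a polynomial $b_0$ and two polynomial-time algorithms with the following properties. Let $P,P'$ be $\mathsf K$ programs with the same inputs and total size $s$, and let $b\ge b_0(s)$.*

*(a) The first algorithm converts every $\mathsf K$ derivation from $P$ to $P'$ into a $\mathsf{Bool}$ derivation from $\mathrm{Eq}_b(P,P')$ to $1$.*

*(b) The second converts every $\mathsf{Bool}$ derivation from $\mathrm{Eq}_b(P,P')$ to $1$ into a $\mathsf K$ derivation from $P$ to $P'$.*

*Proof.* By Lemma 2 we may replace derivations by the certificates of Section 2. Part (a) is contained in Proposition 1.

For (b), let $Q$ be the program of Proposition 3, and let $u$ be its node for the distance between the two outputs. Let $F(Q,u)$ be the Boolean formula of Section 3, which describes the local models with $u>0$. Proposition 3 and Theorem 2 provide a circuit $\xi$ in the variables of $F(Q,u)$ and a Boolean certificate for the implication
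$$F(Q,u)\ \longrightarrow\ \lnot\,\mathrm{Eq}_b(P,P')(\xi).$$
Substituting $\xi$ for the inputs of the given derivation certifies $\mathrm{Eq}_b(P,P')(\xi)=1$. Hence we have a certificate for $F(Q,u)=0$. Proposition 2 turns it into a $\mathsf K$ certificate for $u=0$, and one more step equates the outputs. ∎

The analogy with switching circuits in [1] thus holds quantitatively, for each individual pair of networks.

Several ingredients have antecedents. Step (i) adapts the slice argument of Atserias, Galesi, and Pudlák [14]. Replacing linear arithmetic by Boolean constraints on signs is the idea of eager encodings in automated reasoning [15], where variable elimination can produce exponentially many constraints. The separation of a vector into scales in step (ii) is in the spirit of Frank and Tardos [16]. Fournier and Koiran [17] proved a transfer theorem for computation over $(\mathbb R,+,<)$, where branching is available. What is new here is that exact elimination across scales can be carried out, and checked locally, by a small continuous program.

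**Paper organization.** Section 2 introduces certificates and recalls the facts we need from bounded arithmetic. Sections 3 and 4 establish steps (i) and (ii). Section 5 draws consequences, including an algorithm for explicit derivations. The appendices contain the syntactic conversions.

## 2 Certificates and feasible reasoning

### 2.1 Certificates

After restructuring, we may assume that each label is a single operation, called a *gate*, and that each constant has exactly one node. In $\mathsf{ReLU}$ we write $x\oplus y$ for $x+y$. In all three calculi, the operations
$$x\wedge y=\min\{x,y\},\quad x\vee y=\max\{x,y\},\quad x\ominus y=\rho(x-y),\quad |x-y|,\quad Dx=x\oplus x$$
are given by fixed formulae. The iterate $D^tx$ costs $t$ gates. It equals $2^tx$ in $\mathsf{ReLU}$ and $\min\{1,2^tx\}$ otherwise. We also use McNaughton's theorem [18]: every continuous piecewise linear map $[0,1]^k\to[0,1]$ with integer coefficients is given by an $\mathsf{MV}$ formula.

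**Definition 4** (Valuations and certificates). A *valuation* of a set $U$ of nodes assigns values in the domain to these nodes, respecting every gate that lies in $U$ together with its arguments. In $\mathsf{ReLU}$, the node $1$ may receive any nonnegative value.

A *certificate of width $c$* is a program with a list of equations between its nodes. For each equation there must be a set $U$ of at most $c$ nodes, containing both of its sides, such that it holds in every valuation of $U$ that satisfies the earlier equations among nodes of $U$. We call this a *bounded step*. The certificate is a certificate *for* its last equation.

Widths are always absolute constants. Up to renaming of nodes, there are thus finitely many bounded steps. The convention on the node $1$ makes the valuations in $\mathsf{ReLU}$ a cone, as the following standard observation requires.

**Lemma 1.** *Let $p,q$ be nonnegative formulae such that $p=0$ implies $q=0$ in all valuations. Then $q\le D^tp$ in all valuations, for some $t$.*

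*Proof.* For $\mathsf{Bool}$ take $t=0$. Otherwise, subdivide the domain of the variables into finitely many simplices, or simplicial cones, on which $p$ and $q$ are linear. Choose $t$ such that $q\le 2^tp$ at all vertices, or generators. In $\mathsf{MV}$, also $q\le1$. ∎

**Lemma 2.** *In each calculus, a certificate for $v=v'$ can be converted in polynomial time into a derivation between the programs with outputs $v$ and $v'$, and conversely.*

*Proof.* See Appendix A. ∎

A fixed positive Boolean combination of non-strict integer linear inequalities between nodes is the zero set of a fixed formula. Certificates can therefore record such conditions, for example $y\in\{0,w\}$ or "$a>\theta$ implies $a\ge\theta'$".

Certificates for $\varphi=1$ in $\mathsf{Bool}$ and $\mathsf{MV}$ are polynomially equivalent to extended Frege proofs of $\varphi$ in classical and Łukasiewicz logic, respectively. Indeed, abbreviations are nodes, and every Frege rule is a bounded step. Conversely, read $v=v'$ as $v\leftrightarrow v'$. By Lemma 1 and completeness, every bounded step is then one of finitely many derived rules.

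### 2.2 Feasible reasoning

Buss's theory $S^1_2$ defines all polynomial-time functions and proves the basic laws of binary integer arithmetic. It allows induction over polynomially many steps for properties in NP or coNP. We use two published results.

**Theorem 2** (Cook [19], Buss [20]; see [21, Ch. 9]). *Let $\Phi$ be a polynomial-time predicate, and let $\Phi_k$ be the standard circuit for its restriction to inputs of length $k$. If $S^1_2$ proves $\forall y\,\Phi(y)$, then extended Frege proofs of $\Phi_k$ can be constructed in time polynomial in $k$.*

We apply this in the usual way, fixing the bits of $y$ that encode programs or certificates. When $\Phi$ evaluates a circuit whose code has been fixed, extended Frege proves gate by gate that the evaluation agrees with that circuit.

**Theorem 3** (Tzameret and Cook [22]). *The theory $\mathbf{VNC}^2$, and hence $S^1_2$, proves the Cayley–Hamilton theorem for integer matrices: the polynomial-time computable monic characteristic polynomial $\chi$ of $W$ satisfies $\chi(W)=0$.*

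All the linear algebra we need is in the next lemma.

**Lemma 3.** *From an integer matrix $M$ one computes in polynomial time an integer matrix $G$ and an integer $d\ge1$ with $MGM=dM$. This is provable in $S^1_2$.*

*Proof.* For $M=0$ take $G=0$ and $d=1$. Otherwise put $W=M^{\mathsf T}M$ and write $\chi(t)=t^e\bigl(d-t\,g(t)\bigr)$ with $d\ne0$. The matrix $Y=dI-Wg(W)$ satisfies $W^eY=0$.

If $W^kY=0$ with $k\ge2$, then $(W^{k-1}Y)^{\mathsf T}(W^{k-1}Y)=0$, so $W^{k-1}Y=0$. Hence $WY=0$, and likewise $MY=0$. This is the assertion for $G=g(W)M^{\mathsf T}$. If $d<0$, change the signs of $d$ and $G$. ∎

Call a polynomial-time predicate $V(P,P',\pi)$ a *feasibly sound verifier* if $S^1_2$ proves that $V(P,P',\pi)$ implies $P(x)=P'(x)$ for all $b$ and all $x\in X_b$.

**Proposition 1.** *For a feasibly sound verifier, an accepted $\pi$ can be converted into a $\mathsf{Bool}$ certificate for $\mathrm{Eq}_b(P,P')=1$ in time polynomial in $s$, $b$, and $|\pi|$. Checking $\mathsf K$ certificates of a fixed width is a feasibly sound verifier.*

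*Proof.* The theory $S^1_2$ proves the correctness of adders and comparators, so the first claim follows from Theorem 2.

For the second, evaluate the program of the certificate at $x$. The values have polynomial bit length, and the equations hold by induction on their position. Each bounded step is one of finitely many true universal statements of linear arithmetic. By Farkas' lemma, each of these follows from the laws of ordered abelian groups. ∎

## 3 Lifting Boolean refutations

Let $Q$ be a program of $\mathsf K\in\{\mathsf{MV},\mathsf{ReLU}\}$ with a node $u=|v-v'|$, and fix a constant $c$. A *form* is a linear combination of at most $c$ nodes with integer coefficients in $[-c,c]$. For each form $L$ we introduce a Boolean variable $p_L$, read as "$L>0$".

**Definition 5** (Local model). A *local model* of $Q$ is a truth assignment to the $p_L$ with the following property. Every set $U$ of at most $c$ nodes has a valuation in which, for each form $L$ in the nodes of $U$, one has $L>0$ exactly when $p_L$ is true.

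The valuations for different sets $U$ need not come from a common input. For each $U$ and each pattern of truth values that no valuation of $U$ produces, write the clause
$$\bigwedge_{L\in\Gamma}p_L\ \longrightarrow\ \bigvee_{L\in\Delta}p_L \tag{1}$$
that excludes the pattern. Let $F(Q,u)$ be the conjunction of these clauses and $p_u$. It has polynomially many clauses, each of bounded size.

**Proposition 2.** *A $\mathsf{Bool}$ certificate for $F(Q,u)=0$ can be converted in polynomial time into a $\mathsf K$ certificate for $u=0$.*

*Proof.* Add the nodes $a_L=u\wedge\rho(L)$ and number them $a_1,\dots,a_N$. Consider a clause (1). In every valuation, if $a_L=0$ for all $L\in\Delta$, then $u=0$ or $a_L=0$ for some $L\in\Gamma$. By Lemma 1 there is a constant $t$ such that, for every clause, a bounded step gives
$$u\wedge\bigwedge_{L\in\Gamma}a_L\ \le\ D^t\Bigl(\bigvee_{L\in\Delta}a_L\Bigr). \tag{2}$$
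An empty join is $0$.

We next sort the $a_i$. Put $\theta^j_0=u$, put $\theta^0_k=0$ for $k\ge1$, and put
$$\theta^j_k=\theta^{j-1}_k\vee\bigl(a_j\wedge\theta^{j-1}_{k-1}\bigr),\qquad 1\le j\le N,\quad 1\le k\le N+1.$$
Induction on $j$ certifies that $0\le\theta^j_k\le u$, that $\theta^j_k=0$ for $k>j$, and that $a_i\le\theta^j_1$ for $i\le j$. It also certifies
$$a_i>\theta^j_{k+1}\ \Longrightarrow\ a_i\ge\theta^j_k,\qquad i\le j,\quad 0\le k\le N. \tag{3}$$
Indeed, for $k=0$ the premise is false. For $k\ge1$, the premise says that $a_i>\theta^{j-1}_{k+1}$ and $a_i>a_j\wedge\theta^{j-1}_k$. There are two cases.

- If $i=j$, then $a_i>\theta^{j-1}_k$, and the conclusion follows.
- If $i<j$, the induction hypothesis gives $a_i\ge\theta^{j-1}_k$. Moreover, either $a_i>a_j$, or $a_i>\theta^{j-1}_k$ and hence $a_i\ge\theta^{j-1}_{k-1}$. The conclusion follows again.

Each instance of this argument is a bounded step.

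Write $\theta_k=\theta^N_k$. For $0\le k\le N$, add the nodes
$$w=\theta_k\ominus D^t\theta_{k+1},\qquad \beta_L=w\wedge(a_L\ominus\theta_{k+1}).$$
By (3), either $a_L\le\theta_{k+1}$ and $\beta_L=0$, or $a_L\ge\theta_k$ and $\beta_L=w$.

Now *relativize* the Boolean certificate to $w$. That is, replace $p_L$ by $\beta_L$, the constant $1$ by $w$, and $\lnot y$ by $w\ominus y$, and use $\vee,\wedge$ for the binary gates. Gate by gate, every node is certified to lie in $\{0,w\}$. Each Boolean step then becomes a bounded step of $\mathsf K$: if $w>0$, the set $\{0,w\}$ is a two-element Boolean algebra, and if $w=0$, all these nodes vanish. So the relativized formula $F(Q,u)$ is certified to equal $0$.

On the other hand, each relativized clause equals $w$, by a bounded step. Otherwise we would have $w>0$, with $a_L\ge\theta_k$ for $L\in\Gamma$ and $a_L\le\theta_{k+1}$ for $L\in\Delta$. Then (2) would give $\theta_k\le D^t\theta_{k+1}$, contradicting $w>0$. Also $\beta_u=w$, since $a_u=u\ge\theta_k$. So the relativized formula equals $w$.

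We have certified $w=0$, that is, $\theta_k\le D^t\theta_{k+1}$ for all $k\le N$. Since $\theta_{N+1}=0$, downward induction gives $u=\theta_0=0$. ∎

## 4 Realizing local models

This section establishes step (ii).

**Proposition 3.** *There are a constant $c$, a polynomial $b_0$, and two polynomial-time algorithms with the following properties. The first extends $P$ and $P'$ to a program $Q$ with a node $u$ for the distance between their outputs. The second maps every local model of $Q$ with $u>0$, and every $b\ge b_0(s)$, to a point $x\in X_b$ with $P(x)\ne P'(x)$. This statement is provable in $S^1_2$.*

We describe the nodes of $Q$ as they are needed. None of them depends on the local model.

From now on a local model is fixed, and relations between nodes refer to it. We reason in it as follows. Suppose that a Boolean combination of sign conditions on forms follows, for real values, from boundedly many gate definitions and boundedly many such statements that hold in the model. Then it holds in the model, by Definition 5 applied to the nodes involved. We call this a *local inference*. Only finitely many shapes of local inference occur, and $c$ is chosen to accommodate them all.

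Local inferences show, for example, that the nodes are totally preordered. Long sums and large coefficients, however, have no meaning in the model. They must be computed by nodes and handled by induction.

### 4.1 Realization, Step I: Linear equations

Begin with the gates of $P$, $P'$, and $u$. We describe them by linear equations and complementarity conditions on nonnegative nodes.

In $\mathsf{MV}$, add both $a\oplus a'$ and $a\odot a'$ for each binary gate with arguments $a,a'$. Then add $\lnot v$ for each node $v$. Let $z_1,\dots,z_m$ be all these nodes. The equations are
$$v+\lnot v=1,\qquad (a\oplus a')+(a\odot a')=a+a',$$
together with the vanishing of the node $0$. The complementarity condition is that $a\odot a'=0$ or $\lnot(a\oplus a')=0$.

In $\mathsf{ReLU}$, let $z_1,\dots,z_m$ be the nodes $v^+=\rho(v)$ and $v^-=\rho(-v)$. Write each linear gate, including $0$, as an equation in the differences $v^+-v^-$. Write $v=\rho(a)$ as $v^+-v^-=a^+$, and impose $1^-=0$. The complementarity condition is that $v^+=0$ or $v^-=0$.

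In both cases the model satisfies $z\ge0$, the complementarity conditions, and a homogeneous system $Az=0$ whose integer rows have $\ell_1$-norm at most $6$. Pad with zero rows and copies of the node $0$ so that $A$ is square and some $z_l$ is zero. Our goal is a vector
$$\zeta\in\mathbb Z_{\ge0}^m\quad\text{with}\quad A\zeta=0\quad\text{and}\quad \zeta_l>0\iff z_l>0. \tag{4}$$

**Example 1.** Suppose that $z_1-z_2=z_3$ and $2z_1-2z_2=z_4$, with $z_3,z_4$ infinitesimal relative to $z_1$. No digits at the scale of $z_1$ detect the relation $2z_3=z_4$. To obtain it, one must eliminate the large nodes exactly. Which nodes are large depends on the model, and in general there are exponentially many possibilities.

The eliminations are given by the following matrices. For $S\subseteq[m]$, let $\Pi_S$ be the coordinate projection and $\bar S$ the complement. Apply Lemma 3 to $A\Pi_{\bar S}$ to obtain $G_S,d_S$, and put
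$$C_S=d_SI-A\Pi_{\bar S}G_S,\qquad R_S=C_SA.$$
Then $C_SA\Pi_{\bar S}=0$, so the rows of $R_S$ are supported in $S$. Also $R_{[m]}=A$. If $S\subseteq S'$, then $C_SA\Pi_{\bar S'}=0$, and therefore
$$C_SR_{S'}=d_{S'}R_S. \tag{5}$$

For $S\subseteq S'$ we define a list $\Lambda(S,S')$ of nonnegative integer vectors that spells out (5). Write $\lambda^+,\lambda^-$ for the positive and negative parts of a vector $\lambda$. For each row $\lambda$ of $R_S$, doubling and adding produces two sequences of pairs of vectors. In both, every new pair is the sum of two earlier, possibly equal, pairs.

- The first starts from $(0,0)$ and the pairs $(\mu^+,\mu^-)$ and $(\mu^-,\mu^+)$, for the rows $\mu$ of $R_{S'}$. It ends in a pair $(\pi,\pi')$ with $\pi-\pi'=d_{S'}\lambda$.
- The second starts from $(\lambda^+,\lambda^-)$ and ends in $(d_{S'}\lambda^+,d_{S'}\lambda^-)$.

Let $\Lambda(S,S')$ list all these vectors, padded with zero vectors to a length independent of $S,S'$. For $S\not\subseteq S'$, let it consist of zero vectors. The list is computable in polynomial time. Its vectors are supported in $S'$, and those of the second sequences are supported in $S$.

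Choose a polynomially bounded $B$ such that $2^B$ exceeds the absolute values of all entries of these lists, and of all matrices $G$ that Lemma 3 returns for the matrices $R_S\Pi_I$ with $I\subseteq[m]$. Put
$$h=(m+8)(B+2),\qquad H=hm+1,\qquad J=h(m+1)+1.$$

### 4.2 Realization, Step II: Scales and signals

Add the nodes $D^tz_l$ for $t\le H$. Sort the $z_l$ according to the model. Call a pair $(i,j)$ of consecutive indices, with $z_i\le z_j$, a *cut* if
$$D^hz_i<z_j.$$
At a cut, none of these $h$ doublings is truncated. Each cut defines the set $\{l:z_l\le z_i\}$, and these sets form a chain
$$[m]=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_r.$$
A zero followed by a positive value is a cut, so $S_r=\{l:z_l=0\}$. We call $I_k=S_k\setminus S_{k+1}$, for $k<r$, the $k$-th *scale*. Consecutive values $z_l\le z_{l'}$ within a scale satisfy $z_{l'}\le D^hz_l$. By induction and monotonicity of $D$, the node $D^{hm}z_l$ dominates the whole scale of $l$.

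A cut allows the program to know the set it defines. For all $i,j,l$, add the nodes
$$D^H(z_j\ominus z_l)\qquad\text{and}\qquad D^H(z_l\ominus z_i). \tag{6}$$
Suppose that $(i,j)$ is a cut defining $S$. We regard these nodes as *signals* for the bits "$l\in S$" and "$l\notin S$". The signal of the false bit is $0$. The signal of the true bit is at least $D^H(z_j\ominus z_i)$. Since $2z_i\le z_j$, it is at least $D^{hm}z_j$, so it dominates the scale of $j$ and all lower scales.

The bits of $\Lambda(S,S')$ are computed by a Boolean circuit of polynomial size. Pushing negations to the inputs makes it a monotone circuit in the membership and non-membership bits of $S$ and $S'$. For each quadruple $(i,j,i',j')$, add a *block*: a copy of this circuit with gates $\wedge,\vee$, fed by the signals (6) of $(i,j)$ for $S$ and of $(i',j')$ for $S'$. For each pair $(i,j)$, also add a block in which $S'=[m]$ is hardwired. The constant true is the join of two complementary input signals.

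For $1\le k<r$, call the block belonging to $(S,S')=(S_k,S_{k-1})$ *active*. Induction over its gates shows that
$$\text{false bits have signal }0,\qquad\text{true bits have signal}\ \ge z_l\ \text{ for all } l\in S'. \tag{7}$$
We make no claim about the other blocks.

### 4.3 Realization, Step III: Eliminating the large nodes

Signals let the program multiply $z$ by the vectors of $\Lambda(S,S')$. In $\mathsf{MV}$ the results may exceed $1$, so we compute them modulo $4$.

Let $\mathbb T=\mathbb R$ in $\mathsf{ReLU}$ and $\mathbb T=\mathbb R/4\mathbb Z$ in $\mathsf{MV}$, and let $\iota(a)$ be the class of $a$. In $\mathsf{MV}$, identify $\mathbb T$ with the boundary of the unit square by arc length, so that $\iota(a)=(a,0)$ for $a\in[0,1]$. An element of $\mathbb T$ is then held by two nodes.

Addition in $\mathbb T$ is given by fixed $\mathsf{MV}$ formulae. To see this, let $g$ be one coordinate of the sum. It is defined on a union of sixteen two-dimensional faces $E$ of $[0,1]^4$, and it is piecewise linear with integer coefficients on each. It is $2$-Lipschitz for the $\ell_1$-norm, because arc distance on the square is at most twice the $\ell_1$-distance. If $y_E$ denotes the coordinate projection of $y$ onto $E$, then
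$$y\mapsto\max_E\rho\bigl(g(y_E)-2\|y-y_E\|_1\bigr)$$
extends $g$ to the cube, and McNaughton's theorem applies. An equation between bounded sums in $\mathbb T$ is a Boolean combination of sign conditions on forms, so local inferences apply to it.

A *register* is a position in the list $\Lambda$ within a block. Let $\sigma_{l,t}$ be the signal for bit $t$ of its coordinate $l$. Add nodes that compute its *value*
$$\sum_{l=1}^m\sum_{t=0}^{B-1}2^t\,\iota(z_l\wedge\sigma_{l,t})\ \in\mathbb T. \tag{8}$$
Each summand is formed by $t$ doublings, and the summands are added in lexicographic order. Add also $Z_{l,t}=2^t\iota(z_l)$ for $t\le B$.

A register of an active block *holds* the corresponding vector $\lambda$ of $\Lambda(S_k,S_{k-1})$. We write $\mathrm{val}(\lambda)$ for its value. By the next lemma, this does not depend on the register chosen.

**Lemma 4.** *For registers of active blocks, possibly different ones, the following hold.*

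*(a) If $\lambda+\mu=\lambda'+\mu'$, then $\mathrm{val}(\lambda)+\mathrm{val}(\mu)=\mathrm{val}(\lambda')+\mathrm{val}(\mu')$. Moreover, $\mathrm{val}(0)=0$.*

*(b) Suppose that $\lambda$ is supported in the set defined by a cut $(i,j)$. Then every intermediate result in (8) is $\iota(a)$ for a node $a$ with $0\le a\le D^hz_i$, and all additions are ordinary additions of these nodes.*

*Proof.* By (7) and induction on the doublings, the summand $(l,t)$ equals $Z_{l,t}$ if the corresponding bit is $1$, and $0$ otherwise. In particular, $\mathrm{val}(0)=0$.

For (a), reduce $\lambda_l,\mu_l,\lambda'_l,\mu'_l$ modulo $2^t$. The first two residues minus the last two equal $\gamma_{l,t}2^t$ for some $\gamma_{l,t}\in\{-1,0,1\}$, with $\gamma_{l,0}=\gamma_{l,B}=0$. We claim that, just before summand $(l,t)$, the same combination of the four partial sums equals $\gamma_{l,t}Z_{l,t}$. The next summands add $(2\gamma_{l,t+1}-\gamma_{l,t})Z_{l,t}$, and $2Z_{l,t}=Z_{l,t+1}$. So the claim passes to $t+1$ by a local inference. At the end of each coordinate the combination is $0$, which proves (a).

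For (b), we show by induction that an intermediate result of addition depth $e$ is $\iota(a)$ with $0\le a\le D^ez_i$. This holds for $e=0$ by the support assumption. The depth is at most $B+mB\le h$. If $a,a'\le D^ez_i$ with $e<h$, then $a+a'\le D^{e+1}z_i<z_j$. In $\mathsf{MV}$ this is less than $1$, so the sum in $\mathbb T$ is $(a+a',0)$. ∎

**Lemma 5.** *For $1\le k<r$, every row $\lambda$ of $R_{S_k}$ satisfies $\mathrm{val}(\lambda^+)=\mathrm{val}(\lambda^-)$.*

*Proof.* Assume $r\ge2$, since otherwise there is nothing to prove. Call a pair of vectors *balanced* if their values agree.

The rows $\mu$ of $R_{S_0}=A$ occur in the first active block. Since $\|\mu\|_1\le6$, induction along (8) shows that $\mathrm{val}(\mu^\pm)$ is the bounded sum $\sum_l\mu^\pm_l\iota(z_l)$. As $Az=0$ in the model, the pairs $(\mu^+,\mu^-)$ are balanced.

Suppose that the rows of $R_{S_{k-1}}$ give balanced pairs. Let $\lambda$ be a row of $R_{S_k}$, and put $d=d_{S_{k-1}}$. By Lemma 4(a), all pairs in the first sequence for $\lambda$ are balanced, including $(\pi,\pi')$. Since $\pi+d\lambda^-=\pi'+d\lambda^+$, the pair $(d\lambda^+,d\lambda^-)$ is balanced as well.

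It remains to cancel $d$. The second sequence is supported in $S_k$, so by Lemma 4(b) its values are ordinary nodes, and by (a) they add as the vectors do. If $\mathrm{val}(\lambda^+)\ne\mathrm{val}(\lambda^-)$, the strict inequality between them persists along the sequence. This contradicts the balance of its last pair. ∎

### 4.4 Realization, Step IV: Reading off digits

For each $i$, put $\omega=D^hz_i$. For each node $a$ constructed so far, add the tent-map iterates
$$a_0=a,\qquad a_{t+1}=D\bigl(a_t\wedge(\omega\ominus a_t)\bigr),\qquad t<J.$$
Suppose that $\omega>0$ and $0\le a\le\omega$. Then $0\le a_t\le\omega$ for all $t$. Starting from $(n_0,\varepsilon_0)=(0,1)$, read integers off the model by
$$(n_{t+1},\varepsilon_{t+1})=\begin{cases}(2n_t,\ \varepsilon_t),&2a_t\le\omega,\\ (2n_t+2\varepsilon_t,\ -\varepsilon_t),&2a_t>\omega.\end{cases}$$
Put $n(a)=n_J$. For real values one would have $2^ta=n_t\omega+\varepsilon_ta_t$, so $n(a)$ stands for $2^Ja/\omega$. The recursion gives $n(\omega)=2^J$.

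**Lemma 6.** *Let $a^1,\dots,a^q$, with $q\le6$, be such nodes in $[0,\omega]$, and let $\alpha_j\in\{-1,1\}$. If $\sum_j\alpha_ja^j\le0$ in the model, then $\sum_j\alpha_jn(a^j)\le6$.*

*Proof.* Put $\delta_t=\sum_j\alpha_jn^j_t$, so that $|\delta_{t+1}-2\delta_t|\le12$. We show by induction that either $\delta_t\le-12$, or $-12<\delta_t\le6$ and the model satisfies
$$\delta_t\,\omega+\sum_j\alpha_j\varepsilon^j_ta^j_t\le0. \tag{9}$$
For $t=0$ this is the hypothesis. The first alternative persists from $t$ to $t+1$. Under the second, $|\delta_{t+1}|\le36$, and (9) for $t+1$ is twice (9) for $t$, which is a local inference. Since the iterates lie in $[0,\omega]$ and $\omega>0$, it forces $\delta_{t+1}\le6$. ∎

We can now realize one scale at a time.

**Lemma 7.** *For each $k<r$, one can compute an integer vector $\zeta^{(k)}$ with $A\zeta^{(k)}=0$ that is positive on $I_k$ and zero on $S_{k+1}$.*

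*Proof.* Write $S=S_k$ and $I=I_k$. Let $z_i$ be the largest node of this scale, and put $\omega=D^hz_i$. Then $D^tz_l\le\omega$ for $l\in S$ and $t\le h$. Put $q_l=n(z_l)$ for $l\in S$ and $q_l=0$ otherwise, and let $\nu=\min_{l\in I}q_l$. We establish three estimates.

*The scale is resolved.* Lemma 6 gives $n(Da)+6\le2\bigl(n(a)+6\bigr)$. Hence, for $l\in S$, the inequality $a'\le D^hz_l$ implies $n(a')+12\le2^h(q_l+12)$. Apply this to $a'=\omega$ and then to consecutive nodes of the scale. This gives $\nu+12\ge2^{J-hm}$, so
$$\nu\ge2^h. \tag{10}$$

*The lower scales are negligible.* Let $l\in S_{k+1}$. The first $h$ doublings of $z_l$ are exact, and $D^hz_l$ lies below all nodes of the scale $I$. Lemma 6 gives $2^h(q_l-6)\le n(D^hz_l)-6\le\nu$, and also $q_l\ge-6$. By (10),
$$|q_l|\le7\cdot2^{-h}\nu,\qquad l\in S_{k+1}. \tag{11}$$

*The relations hold approximately.* We claim that
$$\|R_Sq\|_\infty\le24\,m\,2^B. \tag{12}$$
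For $k=0$ this is Lemma 6 applied to $Az=0$. For $k\ge1$, let $\lambda$ be a row of $R_S$. By Lemma 4(b), we can apply Lemma 6 throughout the computation (8) of $\mathrm{val}(\lambda^\pm)$. Each leaf and each addition contributes an error of at most $6$, and the unfolded computation has fewer than $m2^B$ leaves. Induction over its nodes gives
$$\bigl|n(\mathrm{val}(\lambda^\pm))-\lambda^\pm\cdot q\bigr|\le12\,m\,2^B-6.$$
By Lemmata 5 and 6, the two numbers $n(\mathrm{val}(\lambda^\pm))$ differ by at most $6$. This proves (12).

Now apply Lemma 3 to $M=R_S\Pi_I$, obtaining $G$ and $d$. By (10)–(12), $\|Mq\|_\infty\le31\,m\,2^{B-h}\nu$. By the choice of $h$,
$$\|GMq\|_\infty\le31\,m^2\,2^{2B-h}\nu<\nu.$$
So $y=\Pi_I(dq-GMq)$ is positive on $I$ and zero elsewhere, and $R_Sy=dMq-MGMq=0$. Finally, put
$$\zeta^{(k)}=d_Sy-\Pi_{\bar S}G_SAy.$$
This vector agrees with $d_Sy$ on $S$, and $A\zeta^{(k)}=R_Sy=0$. ∎

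### 4.5 Assembling the input

*Proof of Proposition 3.* Let $T$ be an integer greater than $r$ times the absolute value of every entry of the $\zeta^{(k)}$, and put
$$\zeta=\sum_{k<r}T^{r-1-k}\zeta^{(k)}.$$
At a coordinate in $I_k$, the terms before $k$ vanish, and term $k$ is positive and dominates the later ones. On $S_r$ all terms vanish. Thus $\zeta$ satisfies (4), and it has polynomial bit length.

Since $\zeta$ has the same support as $z$, it satisfies the complementarity conditions. By induction over the gates, it records an actual evaluation of $P$, $P'$, and $u$ in which the unit $1$ is replaced by an integer $e\ge0$, and in which $u\ge1$. In $\mathsf{MV}$ we have $e>0$, because $1>0$ in every local model.

Let $g$ be the number of gates of $P$, $P'$, and $u$. A perturbation of the inputs and the unit grows by a factor of at most $2^g$. In $\mathsf{ReLU}$ we may therefore multiply the evaluation by $2^{g+1}$ and then increase $e$ by one, retaining $u\ge1$. So $e>0$ in both cases.

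Dividing by $e$ gives a rational input at which $u\ge1/e$. Choose the polynomial $b_0$ so that $2^{b_0(s)}$ exceeds both $2^ge$ and the absolute values of the coordinates of this input. Rounding to $X_b$ then leaves $u$ positive.

It remains to check that the argument can be carried out in $S^1_2$. The sorted order, the cuts, the vectors held by the registers, the digits, and $\zeta$ are computed from the model in polynomial time. Every induction has polynomial length, and its hypothesis concerns only these data and the truth values $p_L$, so it is a polynomial-time property. Every local inference is checked in one of finitely many fixed tables of sign patterns. The remaining steps are identities and inequalities for finite sums of integers, together with Lemma 3. All of this is available in $S^1_2$. ∎

## 5 Consequences and extensions

### 5.1 Explicit derivations

Proposition 1 and Theorem 1 give the following analogue of Cook's simulation theorem for classical logic [19].

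**Corollary 1.** *The certificates of any feasibly sound verifier can be converted in polynomial time into derivations, both in $\mathsf{MV}$ and in $\mathsf{ReLU}$.*

In particular, this answers the question of explicit derivations in [1], for integer weights, with a bound on the cost. An *activation pattern* records, for each nonlinear gate of $P$ and $P'$, whether its affine argument exceeds the breakpoint.

**Corollary 2.** *Let $P,P'$ be equivalent, with $\kappa$ activation patterns attained on the domain. A derivation from $P$ to $P'$ can be computed in time polynomial in $s$ and $\kappa$.*

*Proof.* We use branch-and-bound certificates with Farkas multipliers, as in [23]. Branch on the nonlinear gates in their order in the programs. Each branch imposes linear inequalities on the input, and we stop when they are infeasible. The tree has $O(s\kappa)$ vertices.

At each leaf, linear programming provides multipliers that prove infeasibility, or that refute both strict inequalities between the outputs. Checking such a tree is feasibly sound: follow the branch of a given input and evaluate the linear combinations at its leaf. Now apply Corollary 1. ∎

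For layered networks with $n$ inputs, at most $L$ hidden layers, and $N$ neurons in total, $\kappa\le\min\{2^N,(N+1)^{nL}\}$. For fixed input dimension and depth, $\mathsf{ReLU}$ derivations are thus found in polynomial time. Corollary 1 also covers arguments that never enumerate the patterns.

### 5.2 Rational weights, division, and substitution

Networks with rational weights reduce to the integer case. Let $q$ be a common denominator, and rescale the neurons of hidden layer $\ell$ by $q^\ell$. Both networks become the same rational multiple of integer networks of polynomial size, to which Theorem 1 applies.

For rational weights, [1] uses the divisible MV calculus, which adds the operations $x\mapsto x/k$. One might expect these operations to shorten derivations between integer networks. One might expect the same of the substitution rule, which infers all instances of a proved formula. In classical logic that rule can be eliminated efficiently [24], whereas in intuitionistic logic it gives exponential savings [12].

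**Corollary 3.** *A divisible MV derivation between two $\mathsf{MV}$ programs can be converted in polynomial time into an $\mathsf{MV}$ derivation. In Łukasiewicz logic, a Frege proof with the substitution rule can be converted in polynomial time into an extended Frege proof.*

*Proof.* Both systems are feasibly sound. For the first, the values of a program on $X_b$ have denominators dividing $2^b$ times the product of its divisors. They can therefore be computed in polynomial time, and soundness follows by induction along the derivation.

For the second, the statement that a line has value $1$ at all grid points is in coNP. It is preserved by substitution, because the MV operations preserve $2^{-b}\mathbb Z\cap[0,1]$. The theory $S^1_2$ has induction for this statement over the lines of the proof. ∎

### 5.3 The length of derivations in the worst case

**Corollary 4.** *The following statements are equivalent.*

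*(i) All equivalent substitution graphs are connected by derivations of polynomial length.*

*(ii) All equivalent $\mathsf{ReLU}$ programs are connected by derivations of polynomial length.*

*(iii) All classical tautologies have extended Frege proofs of polynomial size.*

*Moreover, any family of equivalent programs without short derivations yields, through $\mathrm{Eq}_{b_0(s)}$, a family of tautologies without short extended Frege proofs.*

*Proof.* Theorem 1(b) gives the last assertion and shows that (iii) implies (i) and (ii).

Conversely, let $\tau(y_1,\dots,y_n)$ be a tautology. In either calculus, put
$$w=\bigwedge_i|2x_i-1|,\qquad y_i=w\wedge\rho(2x_i-1).$$
Then $y_i\in\{0,w\}$, so the relativization of $\tau$ to $w$ is equivalent to $w$. By Theorem 1(a), a short derivation gives a short Boolean proof that these two programs agree on the grid. Restrict it to $x\in\{0,1\}^n$. There $w=1$ and $y=x$, and a gate-by-gate simplification yields a short proof of $\tau$. ∎

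## 6 Concluding remarks

Theorem 1 does not prove a superpolynomial lower bound on derivations. It shows that doing so is the same problem as proving one for classical extended Frege. The passage from bits to a continuum of truth values adds only a polynomial cost.

Two questions remain. Our derivations pass through networks of polynomial depth, and we do not know the cost of restricting the depth of the intermediate networks. Our proof also uses binary descriptions of the weights. It gives no bound for the Riesz MV calculus with arbitrary real weights, where the natural measure counts operations rather than bits.

## Appendix A Proof of Lemma 2

Given a derivation, split all labels into gates and merge all its programs, identifying nodes that represent the same formula. Restructurings then leave the output node unchanged. A node rewrite gives an equation that instantiates an axiom, which is a bounded step. Further bounded steps propagate the equation through the gates above it. Transitivity connects the first output to the last.

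For the converse, the difficulty is that a certificate may use an equation many times. We carry all equations along at once, as in the simulation of Frege proofs by tree-like ones [21].

Let $d_k$ be the distance between the two sides of equation $k$, and put $e_0=0$ and $e_k=e_{k-1}\vee d_k$. We derive $0$ from $e_k$ by recursion on $k$.

Let $p$ be the join of the distances of the premises of step $k$. On the set $U$ of that step, $p$ and $d_k$ are formulae of bounded size in the free nodes of $U$. By Lemma 1 there is a constant $t$ such that
$$(y\vee p)\vee d_k=\bigl((y\vee p)\vee d_k\bigr)\wedge D^t(y\vee p) \tag{13}$$
is a valid identity in those nodes and a further variable $y$. Only finitely many such identities occur, and each has a fixed derivation by completeness. A fixed identity is applied by restructuring so that its pattern lies in one label.

Now proceed as follows.

1. Rewrite $e_{k-1}$ as $e_{k-1}\vee p$. This takes $O(k)$ applications of associativity, commutativity, and idempotence of $\vee$.
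2. Apply (13), and undo step 1 in the argument of $D^t$. This turns $e_k$ into $Y\wedge D^te_{k-1}$ for a program $Y$ of polynomial size.
3. Restructure so that the argument of $D^t$ is a single copy of $e_{k-1}$ that shares only inputs with $Y$. Derive $0$ from this copy by recursion.
4. Rewrite $Y\wedge D^t0$ to $0$.

There is only one recursive call. Each level of the recursion adds a polynomial to the number of operations and to the sizes of the programs, so the total length is polynomial.

Finally, let $v=v'$ be the last equation, with index $k$. A fixed identity rewrites $v$ as $v\wedge(v'\oplus e_k)$, and the above derivation takes this to $v\wedge v'$. The same can be done starting from $v'$. Joining the two derivations proves the lemma. ∎

## Appendix B Restructuring by collapses and expansions

In a substitution graph, each label refers only to the level directly below. A *collapse* substitutes one level into the next, and an *expansion* is the reverse operation [1]. A collapse followed by an expansion replaces two adjacent levels by any two levels with the same composite. We call this an *exchange*.

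A program becomes a substitution graph by evaluating one node per level and copying the earlier ones. Node rewrites remain node rewrites, and collapses and expansions are restructurings. The two notions of derivation are therefore polynomially equivalent by the following lemma.

**Lemma 8.** *Two substitution graphs that represent the same formula are connected by collapses and expansions, which can be computed in polynomial time.*

*Proof.* List the distinct subformulae $\varphi_1,\dots,\varphi_M$ of the formulae represented by the nodes of either graph. Put the $n$ inputs first and every formula after its subformulae. The number $M$ is at most the total size of the graphs.

Form a *stack* of levels in which level $t$ has nodes for $\varphi_1,\dots,\varphi_{n+t}$. The last of these nodes applies the outermost operation of $\varphi_{n+t}$, and the others copy the level below. Insert the stack by expansions between the inputs and the first level of one of the graphs.

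Consider the lowest level above the stack. Suppose that one of its labels contains a constant, or an operation applied to variables. This subformula represents some $\varphi_a$. Exchanges move it down the stack, using one extra node per level, until it reaches the level at which $\varphi_a$ is computed. There it can be replaced by the node for $\varphi_a$. Exchanges in the upward direction then remove the extra nodes, which now duplicate the copies of $\varphi_a$. The net effect is to replace the subformula by a variable.

Repeat this until all labels of the level are variables. Unless it is the output level, collapse it, which only renames variables in the next level, and continue. The result is the stack followed by an output node that selects the represented formula. The other graph leads to the same result. All graphs on the way have polynomial size, and there are polynomially many of them. ∎
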